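\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Simple Deterministic Spectral Sparsification\\ in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier keeps few edges of a graph and reweights them so that
the Laplacian quadratic form is nearly unchanged. Li and Vaughn showed how to
find one deterministically in time almost linear in the size of a dense
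graph. We give a short proof of their theorem, with better bounds. For a
positively weighted multigraph with $n$ vertices, $m\le n^{O(1)}$ edges and
polynomially bounded weight ratio, and for $0<\eps\le1/2$, we
deterministically obtain a $(1\pm\eps)$-spectral sparsifier with
\[
    O\!\left(n\eps^{-2}\log^{10}n\right)
\]
edges using
\[
    O\!\left(m+n^2\eps^{-4}\log^{21}n\right)
\]
arithmetic operations.

The algorithm repeatedly cuts the graph into pieces and deletes a constant
fraction of each. Inside a piece, it clusters vertices from which short
random walks have similar distributions. It then deletes or doubles whole
matchings within the clusters, greedily minimizing the trace of a power of
the error. It needs no expander decomposition, fast matrix multiplication,
approximation of matrix functions, or recursion. Beyond elementary facts, the
proof uses only Pinsker's inequality and H\"older's inequality for traces.
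\end{abstract}

\section{Introduction}

Spectral sparsification asks for a graph with few edges that has nearly the
same Laplacian as a given graph $G$. A reweighted subgraph $H$ is called a
$(1\pm\eps)$-spectral sparsifier of $G$ when
\[
    (1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G .
\]
Such a subgraph can stand in for $G$ in computations involving cuts,
electrical flows, or Laplacian systems.

The notion is due to Spielman and Teng~\cite{ST11}, whose randomized
construction runs in nearly linear time. Sampling by effective resistance
gives $O(n\eps^{-2}\log n)$ edges~\cite{SS11}. Batson, Spielman, and
Srivastava~\cite{BSS12} showed that $O(n\eps^{-2})$ edges are enough, and
for fixed $\eps$ randomized algorithms now reach this size in nearly linear
time~\cite{LS17,JRT24,Vau26}.

Deterministic algorithms have been slower. Those of~\cite{BSS12,LWZ25} have
optimal output size but large polynomial running times. Recently, Li and
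Vaughn~\cite{LV26} brought the time down to nearly quadratic. Write
$b=1+\lceil\log_2(w_{\max}/w_{\min})\rceil$. For $m,\eps^{-1}\le n^{O(1)}$,
their main theorem gives $O(n(b+\log^2n)\eps^{-2}\log^{22+o(1)}n)$ edges in
time
\[
    m^{1+o(1)}+O\!\left(n^2(b+\log^2n)\eps^{-9/2}\log^{109/2+o(1)}n\right).
\]
Their proof derandomizes the matrix Chernoff bound on a regularized expander.
It evaluates the estimator approximately in two ways, by diagonalization and
by polynomial approximation, and combines the two algorithms recursively. The
expanders come from Chuzhoy's deterministic decomposition~\cite{Chu23}.

\paragraph{Our result.}
We reprove this theorem by an elementary argument. For a positively weighted
multigraph with $n$ vertices and $m\le n^{O(1)}$ edges, and for
$0<\eps\le1/2$, Theorem~\ref{thm:main} deterministically produces a
$(1\pm\eps)$-spectral sparsifier with
\[
    O\!\left(n(b+\log n)\eps^{-2}\log^{9}n\right)
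\]
edges in
\[
    O\!\left(m+n^2(b+\log n)\eps^{-4}\log^{20}n\right)
\]
time, counted in arithmetic operations. Both bounds imply those
of~\cite{LV26}. As in that work, the time is close to linear only for dense
graphs. We keep four of its ideas: treating matchings as units, splitting
high-degree vertices, separating dyadic weight classes, and grouping edges by
pairs of vertex blocks. We use none of its lemmas.

\paragraph{Signing matchings.}
Consider an unweighted graph with $N$ vertices, $M$ edges, and maximum degree
at most $d$. Its edges split into fewer than $2d$ matchings. Give each
matching a sign, delete the negative ones, and double the positive ones, as
in discrepancy-based sparsification~\cite{RR20,JRT24,Vau26}. The Laplacian
changes by a signed sum $S$ of matrices of norm at most $2$. Choosing each
sign to minimize the trace of a logarithmic power of the partial sum gives
$\norm S=O(\sqrt{d\log N})$. This is the trace-potential method
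of~\cite{WX08,Zou12}, with a power replacing the exponential. Its analysis is
the smoothness inequality for Schatten norms~\cite{TJ74,BCL94}, and the
traces can be computed exactly by sparse multiplication.

On a nearly regular expander, a bound on $\norm S$ already controls the
relative error~\cite{ST11}. There is thus no need to conjugate by the inverse
square root of the Laplacian.

\paragraph{Clusters in place of expanders.}
The passage to relative error requires less than an expander decomposition.
Suppose the vertices are partitioned into clusters, and every vector $x$
admits a vector $c$, constant on each cluster, with
\begin{equation}
\label{eq:intro-poincare}
    \norm{x-c}_2^2\le\frac{\kappa}{d}\,x^\top L_Gx .
\end{equation}
If we sign only edges inside clusters, then $Sc=0$, and so
$|x^\top Sx|\le(\kappa/d)\norm S\,x^\top L_Gx$. The energy on the right of
\eqref{eq:intro-poincare} is that of the whole graph, so the clusters need
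not induce expanders.

When the average degree is comparable to $d$, we find clusters with
$\kappa=O(\log^3N)$ that contain a quarter of the edges. Run a lazy random
walk from every vertex. Entropy is bounded by $\ln N$, so at some early time
the walks from the two ends of a typical edge have close distributions. Ball
growing~\cite{Awe85} then forms clusters in which any two distributions share
half their mass, and this overlap implies \eqref{eq:intro-poincare} in a few
lines. The entropy step comes from the study of harmonic
functions~\cite{EK10,BDKY15}. The closest precedent we know for the
clustering is that of Hutchcroft and Lopez~\cite{HL24}, who use the total
variation distance between neighboring walks to build cells with small
boundary. Here that distance also certifies \eqref{eq:intro-poincare}.

\paragraph{Blocking without recursion.}
Signing and clustering each cost $\widetilde O(M^2)$ time on a graph with $M$
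edges and degrees of order $d$. To process a graph with $h$ edges, we
partition its vertices into blocks of size about $n^2/h$, ignoring factors
that depend on $b$, $\eps$ and $\log n$. Most edges can then be packed into
pieces of about $n^2/h$ edges, each supported on two blocks. Quadratic work
on every piece adds up to about $n^2$, whatever the value of $h$. Each such
round removes a sixteenth of the edges, so $O(\log n)$ rounds suffice.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and records the two inequalities we
use. Sections~\ref{sec:signing} and~\ref{sec:clustering} give the signing and
clustering procedures. Section~\ref{sec:piece} combines them on one piece,
and Section~\ref{sec:global} proves the main theorem.

\section{Preliminaries}
\label{sec:prelim}

Graphs are undirected and have positive edge weights $w_e$, all equal to $1$
in an unweighted graph. Only the input to Theorem~\ref{thm:main} may have
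loops or parallel edges. The degree $\deg(v)$ counts the edges at $v$,
regardless of weight. Running times count arithmetic operations and
comparisons at unit cost.

The Laplacian $L_G$ is the symmetric matrix with
$x^\top L_Gx=\sum_{uv\in E(G)}w_{uv}(x_u-x_v)^2$, and $L_F$ denotes the
Laplacian of an edge set $F$. Since $(x_u-x_v)^2\le2x_u^2+2x_v^2$, a graph
with degrees at most $d$ and weights at most $w$ satisfies
\begin{equation}
\label{eq:laplacian-norm}
    0\preceq L_G\preceq2dwI .
\end{equation}

For a symmetric $N\times N$ matrix $A$ and an even integer $k\ge2$, let
$\norm A$ be the operator norm and $\norm A_{(k)}:=(\tr A^k)^{1/k}$. Thus
$\norm A\le\norm A_{(k)}\le N^{1/k}\norm A$. We use the following standard
fact; see~\cite[Chapter~2]{Sim05}.

\begin{lemma}[H\"older's inequality]
\label{lem:holder}
For even $k\ge2$ and symmetric matrices $X_1,\ldots,X_k$,
\[
    |\tr(X_1\cdots X_k)|\le\prod_{i=1}^k\norm{X_i}_{(k)} .
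\]
\end{lemma}

The entropy of a probability vector $\mu$ on $N$ points is
$\Ent(\mu):=-\sum_z\mu(z)\ln\mu(z)$. It is concave and lies in $[0,\ln N]$.
Pinsker's inequality~\cite[Lemma~11.6.1]{CT06} states that
$\sum_z\mu(z)\ln(\mu(z)/\rho(z))\ge\frac12\norm{\mu-\rho}_1^2$ for
probability vectors $\mu$ and $\rho$.

\begin{lemma}[Entropy of a midpoint]
\label{lem:midpoint}
For probability vectors $\mu$ and $\nu$,
\[
    \Ent\!\left(\frac{\mu+\nu}2\right)
    \ge\frac{\Ent(\mu)+\Ent(\nu)}2+\frac18\norm{\mu-\nu}_1^2 .
\]
\end{lemma}

\begin{proof}
Put $\rho:=(\mu+\nu)/2$. Then $\Ent(\rho)-\frac12(\Ent(\mu)+\Ent(\nu))$ is
the average of $\sum_z\mu(z)\ln(\mu(z)/\rho(z))$ and
$\sum_z\nu(z)\ln(\nu(z)/\rho(z))$. By Pinsker's inequality, each sum is at
least $\frac12(\frac12\norm{\mu-\nu}_1)^2$.
\end{proof}

Throughout, $\ell$ is a positive integer that bounds the logarithm of the
sizes involved.

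\section{Deterministic Matrix Signing}
\label{sec:signing}

This section chooses signs that keep a sum of sparse matrices small. The
potential is a polynomial in the entries, so no approximation is needed to
evaluate it.

\begin{lemma}[Greedy signing]
\label{lem:signing}
Let $A_1,\ldots,A_q$ be symmetric $N\times N$ matrices with
$\norm{A_i}\le\beta$, where $N\le2^\ell$. Suppose their nonzero entries lie
in a common set of $Z\ge N$ positions. In $O(qNZ\ell)$ time one can
deterministically find signs $\sigma_1,\ldots,\sigma_q\in\{-1,1\}$ with
\[
    \norm{\sum_{i=1}^q\sigma_iA_i}\le2\beta\sqrt{q\ell}.
\]
\end{lemma}

\begin{proof}
Start with $S=0$. For $i=1,\ldots,q$, choose $\sigma_i$ to minimize
$\tr(S+\sigma_iA_i)^{2\ell}$, and add $\sigma_iA_i$ to $S$. Each trace is the
sum of the squared entries of $(S\pm A_i)^\ell$. We form this power by $\ell$
multiplications of a dense matrix by a sparse one, each costing $O(NZ)$.

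Consider one step, and write $A=A_i$. Expand $(S+A)^{2\ell}$ and
$(S-A)^{2\ell}$ into words in $S$ and $A$. Words with an odd number of
factors $A$ cancel in the average, so Lemma~\ref{lem:holder} gives
\[
    \frac{\tr(S+A)^{2\ell}+\tr(S-A)^{2\ell}}2
    \le\sum_{j=0}^\ell\binom{2\ell}{2j}
        \norm S_{(2\ell)}^{2\ell-2j}\norm A_{(2\ell)}^{2j}
    \le\left(\norm S_{(2\ell)}^2+2\ell\norm A_{(2\ell)}^2\right)^\ell .
\]
The last inequality follows from the binomial theorem and
\[
    \binom{2\ell}{2j}
    =\binom\ell j\prod_{a=1}^j\frac{2\ell-2a+1}{2a-1}
    \le\binom\ell j(2\ell)^j .
\]
The chosen sign does at least as well as the average, and
$\norm A_{(2\ell)}^2\le N^{1/\ell}\beta^2\le2\beta^2$. Each step therefore
increases $\norm S_{(2\ell)}^2$ by at most $4\ell\beta^2$. At the end,
$\norm S^2\le\norm S_{(2\ell)}^2\le4q\ell\beta^2$.
\end{proof}

\section{Clustering by Random Walks}
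\label{sec:clustering}

We next construct the clusters that turn an operator-norm bound into a
relative one. We can afford to compute the walk from every starting vertex,
which is why no randomness is required.

\begin{algorithm}[H]
\caption{$\textsc{Cluster}(G,d,\ell)$}
\label{alg:cluster}
\begin{algorithmic}[1]
\Require An unweighted graph $G$ with $M$ edges, as in
Lemma~\ref{lem:clustering}
\Ensure A partition of $V(G)$ into clusters
\State $W\gets I-L_G/(2d)$ and $T\gets96\ell^3$; write $p_u^t$ for row $u$ of
$W^t$
\State Find $0\le t<T$ for which at least $M/2$ edges $uv$ are \emph{short}:
$\norm{p_u^t-p_v^t}_1\le1/(2\ell)$
\State $K\gets$ the graph of short edges on $V(G)$
\While{$K$ has an edge}
    \State Pick an endpoint $z$ of an edge of $K$
    \State Let $e_r$ count the edges of $K$ inside the ball of radius $r$
    around $z$ in $K$
    \State Take the least $r\ge1$ with $e_{r+1}\le2e_r$
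    \State Make the ball of radius $r$ a cluster, and delete its vertices
    from $K$
\EndWhile
\State Make each remaining vertex a cluster
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Random-walk clustering]
\label{lem:clustering}
Let $G$ be an unweighted graph with $N$ vertices, $M\ge1$ edges, and maximum
degree at most $d$. Suppose $Nd\le3M$ and $\max\{N,2M\}\le2^\ell$. In
$O(NM\ell^3)$ time, Algorithm~\ref{alg:cluster} partitions $V(G)$ into
clusters such that:
\begin{enumerate}[label=(\roman*)]
\item at least $M/4$ edges have both endpoints in the same cluster;
\item for every $x\in\R^{V(G)}$ there is a vector $c$, constant on each
cluster, with
\[
    \norm{x-c}_2^2\le\frac{768\,\ell^3}{d}\,x^\top L_Gx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $W$ is symmetric and stochastic, so each $p_u^t$ is a probability
vector. By \eqref{eq:laplacian-norm}, its eigenvalues lie in $[0,1]$.
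Computing $W^{t+1}$ from $W^t$ and testing all edges for shortness takes
$O(NM)$ time for each $t<T$. The at most $N$ breadth-first searches take
$O(NM)$ time in total. This gives the time bound.

\paragraph{Many short edges.}
We first show that a suitable $t$ exists. Row $u$ of the identity
$W^{t+1}=WW^t$ can be written as the convex combination
\[
    p_u^{t+1}
    =\left(1-\frac{\deg(u)}d\right)p_u^t
    +\frac1d\sum_{v:\,uv\in E(G)}\frac{p_u^t+p_v^t}2 .
\]
Apply concavity of entropy, then Lemma~\ref{lem:midpoint} to each midpoint,
and sum over $u$. Every edge is counted from both ends, so
\[
    \sum_u\Ent(p_u^{t+1})
    \ge\sum_u\Ent(p_u^t)
    +\frac1{4d}\sum_{uv\in E(G)}\norm{p_u^t-p_v^t}_1^2 .
\]
The total entropy stays in $[0,N\ln N]$. Summing over $t$ gives
\[
    \sum_{t=0}^{T-1}\sum_{uv\in E(G)}\norm{p_u^t-p_v^t}_1^2
    \le4dN\ln N\le12M\ell .
\]
If fewer than $M/2$ edges were short at every $t<T$, the left side would
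exceed $T\cdot(M/2)\cdot(2\ell)^{-2}=12M\ell$. Hence the algorithm finds a
time $t$. From now on write $p_u:=p_u^t$.

\paragraph{Ball growing.}
Deleting a ball from $K$ removes its $e_r$ internal edges and at most
$e_{r+1}-e_r\le e_r$ other edges. At least half of the short edges therefore
lie inside clusters, which proves (i).

Since $e_1\ge1$, the minimality of $r$ gives $2^{r-1}\le e_r\le M$, so
$r\le\ell$. Two vertices $u,v$ of one cluster are thus joined by a path of at
most $2\ell$ short edges, and $\norm{p_u-p_v}_1\le1$. Equivalently,
\begin{equation}
\label{eq:overlap}
    \sum_z\min\{p_u(z),p_v(z)\}=1-\frac12\norm{p_u-p_v}_1\ge\frac12 .
\end{equation}

\paragraph{From overlap to energy.}
Fix $x$, and define $g_u:=\sum_zp_u(z)(x_u-x_z)^2$. The matrix $W^t$ is
symmetric and stochastic, and $1-\lambda^t\le t(1-\lambda)$ for
$\lambda\in[0,1]$. Therefore
\begin{equation}
\label{eq:walk-energy}
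    \sum_ug_u=2x^\top(I-W^t)x\le2t\,x^\top(I-W)x\le\frac Td\,x^\top L_Gx .
\end{equation}
Let $u$ and $v$ lie in one cluster. Multiply the inequality
$(x_u-x_v)^2\le2(x_u-x_z)^2+2(x_v-x_z)^2$ by $\min\{p_u(z),p_v(z)\}$ and sum
over $z$. By \eqref{eq:overlap},
\[
    (x_u-x_v)^2\le4(g_u+g_v).
\]
In each cluster, choose $v$ with the smallest $g_v$, and let $c$ equal $x_v$
on that cluster. Then $(x_u-c_u)^2\le8g_u$ for every $u$. Summing and using
\eqref{eq:walk-energy} proves (ii), because $8T=768\ell^3$.
\end{proof}

\section{Sparsifying One Piece}
\label{sec:piece}

The two procedures together remove a constant fraction of the edges from any
graph with large average degree and nearly equal weights. Both need a bound
on the maximum degree, which we obtain by splitting vertices. The copies of a
vertex need not be joined to one another, since the clustering lemma does not
assume expansion.

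\begin{algorithm}[H]
\caption{$\textsc{SparsifyPiece}(G,d,\ell)$}
\label{alg:piece}
\begin{algorithmic}[1]
\Require A graph $G$ as in Lemma~\ref{lem:piece}
\Ensure A reweighted subgraph of $G$ with at most $7/8$ of its edges
\State Form $G^\circ$ by splitting each vertex $v$ into
$\lceil\deg(v)/d\rceil$ copies, each taking between $1$ and $d$ of the edges
at $v$
\State Run $\textsc{Cluster}$ on $G^\circ$ without weights, and let $F$ be
the set of edges inside clusters
\State Greedily color $F$ with matchings $F_1,\ldots,F_q$ of $G^\circ$, where
$q\le2d$
\State Find signs $\sigma_i$ for the weighted Laplacians $L_{F_i}$ in
$G^\circ$ by Lemma~\ref{lem:signing}
\State If fewer than half the edges of $F$ are in negative matchings, negate
all signs
\State \Return $G$ with the negative matchings deleted and the weights of the
positive matchings doubled
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sparsification of a piece]
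\label{lem:piece}
Let $0<\eta<1$, and let $d\ge10^8\ell^7\eta^{-2}$ be an integer. Let $G$ have
$M\ge1$ edges and at most $M/d$ vertices, where $2M\le2^\ell$. Suppose its
weights are within a factor of two of one another. In $O(M^2\ell)$ time,
Algorithm~\ref{alg:piece} deletes at least $M/8$ edges and doubles the
weights of some others. The result is a $(1\pm\eta)$-spectral sparsifier of
$G$.
\end{lemma}

\begin{proof}
Scale the weights to lie in $[1,2]$. The graph $G^\circ$ has $M$ edges,
maximum degree at most $d$, and
\[
    N\le\frac Md+\frac{2M}d=\frac{3M}d
\]
vertices. None of them is isolated, so $N\le2M\le2^\ell$ and
Lemma~\ref{lem:clustering} applies. Thus $|F|\ge M/4$, and at least $M/8$
edges are deleted. An edge of $G^\circ$ meets at most $2d-2$ others, so
greedy coloring uses fewer than $2d$ colors.

\paragraph{Approximation.}
Let $H$ be the output, and let $H^\circ$ be the same reweighting of
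$G^\circ$. Then
\[
    S:=L_{H^\circ}-L_{G^\circ}=\sum_{i=1}^q\sigma_iL_{F_i}.
\]
By \eqref{eq:laplacian-norm}, $\norm{L_{F_i}}\le4$. Lemma~\ref{lem:signing}
gives $\norm S\le8\sqrt{2d\ell}\le12\sqrt{d\ell}$, and negating all signs
does not change this norm.

Given $x\in\R^{V(G^\circ)}$, take $c$ from Lemma~\ref{lem:clustering}(ii).
Every edge of $F$ lies inside a cluster, so $Sc=0$. All weights are at least
$1$, so the unweighted energy of $x$ is at most $x^\top L_{G^\circ}x$. Hence
\[
    |x^\top Sx|=|(x-c)^\top S(x-c)|
    \le12\sqrt{d\ell}\cdot\frac{768\,\ell^3}d\,x^\top L_{G^\circ}x
    \le\eta\,x^\top L_{G^\circ}x ,
\]
where the last step uses $12\cdot768<10^4$ and the bound on $d$. Finally,
given $y\in\R^{V(G)}$, let $x$ take the value $y_v$ on every copy of $v$.
Then $x^\top L_{G^\circ}x=y^\top L_Gy$ and
$x^\top L_{H^\circ}x=y^\top L_Hy$. Thus $H$ is a $(1\pm\eta)$-spectral
sparsifier of $G$.

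\paragraph{Running time.}
We have $N=O(M/d)$ and $\ell^3\le d\le M$. Clustering costs
$O(NM\ell^3)=O(M^2)$, and splitting and coloring cost $O(Md)=O(M^2)$. Signing
with $Z=N+2M=O(M)$ positions costs $O(dNM\ell)=O(M^2\ell)$.
\end{proof}

\section{Global Sparsification}
\label{sec:global}

It remains to pack most of the edges into pieces that satisfy
Lemma~\ref{lem:piece} and are small enough to process. We use pairs of vertex
blocks, as in~\cite{LV26}, and read the block size directly from the current
number of edges.

Let $w_{\min}$ and $w_{\max}$ be the extreme weights of the input graph, and
recall that $b=1+\lceil\log_2(w_{\max}/w_{\min})\rceil$. The \emph{class} of
an edge of weight $w$ is $\lfloor\log_2(w/w_{\min})\rfloor$. Set
\begin{equation}
\label{eq:parameters}
\begin{gathered}
    \ell:=\lceil2\log_2n\rceil,\qquad
    R:=16\ell,\qquad
    \eta:=\frac{\eps}{2R},\\
    d:=\lceil10^8\ell^7\eta^{-2}\rceil,\qquad
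    B:=b+\lceil\log_2m\rceil+R .
\end{gathered}
\end{equation}
Here $R$ will bound the number of rounds and $B$ the number of classes.

\begin{algorithm}[H]
\caption{$\textsc{Sparsify}(G,\eps)$}
\label{alg:global}
\begin{algorithmic}[1]
\Require A positively weighted multigraph $G$ and an accuracy $0<\eps\le1/2$
\Ensure A $(1\pm\eps)$-spectral sparsifier of $G$
\State $H\gets G$ with loops dropped and parallel edges merged by adding
their weights
\While{$h:=|E(H)|>16dBn$}
    \State $s\gets\lceil16dBn^2/h\rceil$
    \State Partition the vertices into $\lceil n/s\rceil$ blocks of size at
    most $s$
    \State Group the edges by their class and the pair of blocks containing
    their endpoints
    \State Cut each group into \emph{pieces} of exactly $2sd$ edges, leaving
    fewer than $2sd$ edges over
    \State In $H$, replace each piece $Q$ by
    $\textsc{SparsifyPiece}(Q,d,\ell)$
\EndWhile
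\State \Return $H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Deterministic sparsification]
\label{thm:main}
Let $G$ be a positively weighted multigraph with $n\ge2$ vertices and
$1\le m\le n^{O(1)}$ edges, let
$b:=1+\lceil\log_2(w_{\max}/w_{\min})\rceil$, and let $0<\eps\le1/2$.
Algorithm~\ref{alg:global} deterministically constructs a
$(1\pm\eps)$-spectral sparsifier of $G$ with
\[
    O\!\left(n(b+\log n)\eps^{-2}\log^9n\right)
\]
edges in
\[
    O\!\left(m+n^2(b+\log n)\eps^{-4}\log^{20}n\right)
\]
time.
\end{theorem}

\begin{proof}
The first line preserves the Laplacian and takes $O(m+n^2)$ time. From then
on, $H$ is simple and $2h\le n^2\le2^\ell$. Regard a piece as a graph on the
endpoints of its edges. It has $2sd$ edges, at most $2s$ vertices, and
weights from a single class, so Lemma~\ref{lem:piece} applies to it.

\paragraph{Progress in one round.}
Consider one of the first $R$ rounds. A surviving edge at most doubles its
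weight in a round, so all weights lie between $w_{\min}$ and
$2^Rm\,w_{\max}\le2^{B-1}w_{\min}$. There are therefore at most $B$ classes.
The loop condition gives $s\le n$, so there are at most $2n/s$ blocks and at
most $B(2n/s)^2$ groups. The number of leftover edges is at most
\[
    2sd\cdot B\left(\frac{2n}s\right)^2=\frac{8dBn^2}s\le\frac h2 .
\]
The pieces thus contain at least $h/2$ edges, and the round deletes at least
$h/16$. Since $(15/16)^Rn^2/2\le2^{-\ell}n^2/2<1$, the loop ends within $R$
rounds.

\paragraph{Approximation and size.}
The Laplacian of $H$ is the sum of the Laplacians of the pieces and of the
leftover edges. Each round therefore replaces $H$ by a $(1\pm\eta)$-spectral
sparsifier of itself. As $(1-\eta)^R\ge1-\eps$ and
$(1+\eta)^R\le e^{\eps/2}\le1+\eps$, the output is a $(1\pm\eps)$-spectral
sparsifier of $G$. It has at most $16dBn$ edges, and \eqref{eq:parameters}
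gives
\[
    d=O(\eps^{-2}\log^9n),\qquad B=O(b+\log n).
\]

\paragraph{Running time.}
In one round, finding the classes by comparisons and bucketing the edges
takes $O(Bn^2)$ time. There are at most $h/(2sd)$ pieces, each costing
$O((2sd)^2\ell)$. Since $hs\le17dBn^2$, the pieces together cost
\[
    O(hsd\ell)=O(d^2Bn^2\ell).
\]
Over at most $R=16\ell$ rounds, the total time is $O(m+d^2Bn^2\ell^2)$.
Substituting the bounds on $d$ and $B$ completes the proof.
\end{proof}

For a polynomially bounded weight ratio, $b=O(\log n)$, which gives the
bounds in the abstract. If the weights are integers of size $n^{O(1)}$, every
matrix entry computed above is a rational number with $O(\log^4n)$ bits.
Exact arithmetic then costs only a further polylogarithmic factor in bit
operations.

\end{document}
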